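# The accuracy limit of Cluster BP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate belief propagation can be made by choosing its cluster graph. Consider the ferromagnetic Ising model on $\mathbb Z^d$, $d\ge2$, at any temperature and field other than the critical point. We prove that the smallest free energy error per variable, over all cluster graphs with at most $k$ variables per cluster, has order $k^{-2/(d-1)}$. At the critical point of the plane its order is $k^{-2}\ln k$. By contrast, in the plane above the critical temperature, a Kikuchi approximation with the same cluster size has error exponentially small in $k$. We also give graphs of bounded degree on which the error of every cluster graph stays above a constant, even when clusters contain a fixed fraction of all variables.

## 1 Introduction

This paper concerns the price of the simplicity of *BP* (*belief propagation*). Fixed points of loopy BP are stationary points of the Bethe free energy, and there are two standard ways to improve on it with larger clusters of variables [29]. One is the Kikuchi approximation, which needs a more complicated algorithm. The other keeps the BP update and runs it on a graph of clusters, as in the junction graph method [2], join-graph propagation [19] and block BP [15].

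Sato [24] introduced *cluster graphs* and *Cluster BP* to connect the two. He showed that Cluster BP computes a Kikuchi approximation whenever its clusters have a cluster graph, and that some sets of clusters have none. He proposed modifying such sets until a cluster graph exists, and asked how computational cost should be balanced against accuracy. Since there are enormously many cluster graphs of a given cluster size, one might hope that the best of them loses little.

We show that the loss is unavoidable and find its exact order for the Ising model. In the plane above the critical temperature, error $\varepsilon$ per variable requires tables of size $\exp(\Omega(\varepsilon^{-1/2}))$ on every cluster graph. A Kikuchi approximation achieves it with tables of size polynomial in $1/\varepsilon$.

The reason is topological. A cluster graph assigns to each cycle of the model an element of a free group, and we call the cycle *broken* if this element is nontrivial. Small clusters force many short cycles to be broken. Disjoint broken cycles each cost a fixed amount of free energy, at every temperature, and these costs cannot cancel.

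After stating the main theorem in Section 2, we study broken cycles in Section 3 and count them in Section 4. Section 5 constructs cluster graphs that match the resulting bound. Section 6 treats the critical plane, and Section 7 makes the comparison with Kikuchi approximations. We assume familiarity with treewidth and with the FK (random-cluster) representation of the Ising model [12].

## 2 Preliminaries

### 2.1 The model and the Kikuchi approximation

Let $G$ be a finite simple graph with $n$ nodes. We call its nodes *sites* and its links *bonds*, reserving "vertex" and "edge" for cluster graphs. For $\beta>0$, $h\in\mathbb R$ and $x\in\{\pm1\}^n$, put

$$p(x)=\frac{e^{-E(x)}}{Z},\qquad E(x)=-\beta\sum_{ij}x_ix_j-h\sum_i x_i .$$

We write $Z(G)$ when the graph varies. The set $\mathbf P$ of potential clusters consists of all bonds and all singletons, also when $h=0$.

Entropy is denoted by $S$, and $E_\alpha$ is the sum of the terms of $E$ supported in a set $\alpha$. A set $\mathbf U$ of *Kikuchi clusters* consists of the nonempty intersections of some maximal clusters, where every member of $\mathbf P$ lies in a maximal cluster. Its *Kikuchi approximation* is

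$$F_K(b)=\sum_{\alpha\in\mathbf U}a_\alpha\big(\mathbb E_{b_\alpha}E_\alpha-S(b_\alpha)\big),\qquad \sum_{\alpha\in\mathbf U,\ \alpha\supseteq\gamma}a_\alpha=1\quad(\gamma\in\mathbf U).$$

It is minimized over families of distributions in which $b_\gamma$ is the marginal of $b_\alpha$ whenever $\gamma\subset\alpha$. The minimum is an estimate of $-\ln Z$.

We write $\Lambda_N$ for the box $\{1,\dots,N\}^d$ with nearest-neighbor bonds, and $\beta_c$ for the critical coupling of $\mathbb Z^d$. Lattice distances are in the maximum norm. A *plaquette* is a unit square of the lattice. Positive constants $c,C$ may change from line to line and depend only on $d,\beta,h$.

### 2.2 Cluster graphs and their error

Let $\mathcal G$ be a finite graph whose vertices $v$ and edges $e$ are labeled by nonempty sets of sites $\underline v$ and $\underline e$. Each edge label is included in the labels of both its ends. The *width* of $\mathcal G$ is the largest size of a label. A set $\alpha$ satisfies the *tree condition* if the vertices and edges whose labels include $\alpha$ form a nonempty tree.

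- $\mathcal G$ is a *cluster graph* [24] if its labels belong to a family $\mathbf U$ such that every member of $\mathbf U$ satisfies the tree condition, every maximal member labels exactly one vertex, and every member of $\mathbf P$ has a smallest superset in $\mathbf U$.
- $\mathcal G$ is a *junction graph* if every singleton satisfies the tree condition and every bond is included in a vertex label.

Since $\mathbf P$ contains the singletons, every cluster graph is a junction graph. We prove lower bounds for the larger class and attain them in the smaller one.

For each site $i$ and bond $ij$, fix vertices $o(i)$ and $o(ij)$ whose labels include them. A family $b=\{b_v,b_e\}$ of distributions on the labels is *consistent* if each $b_e$ is a marginal of the distributions at both ends of $e$. Define

$$F_{\mathcal G}(b)=-\beta\sum_{ij}\mathbb E_{b_{o(ij)}}[x_ix_j]-h\sum_i\mathbb E_{b_{o(i)}}[x_i]-\sum_vS(b_v)+\sum_eS(b_e).\tag{1}$$

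For a cluster graph this is the functional (9) of [24], because the tree condition counts each potential once. Cluster BP and its convergent variant, Cluster CCCP, compute stationary points of this functional. Put

$$\operatorname{err}(\mathcal G)=\frac1n\Big(\ln Z+\min_{b\text{ consistent}}F_{\mathcal G}(b)\Big).$$

A lower bound on $\operatorname{err}(\mathcal G)$ applies to every fixed point, whatever schedule or initialization produced it.

**Theorem 2.1** *Let $d\ge2$, $\beta>0$ and $h\in\mathbb R$. Put*

$$f(k)=\begin{cases}k^{-2}\ln k&\text{if }d=2\text{ and }(\beta,h)=(\beta_c,0),\\ k^{-2/(d-1)}&\text{otherwise.}\end{cases}$$

*The following hold for $G=\Lambda_N$ whenever $k\ge C$ and $N\ge Ck^{1/(d-1)}$.*

*(a) Every junction graph of width at most $k$ has $\operatorname{err}(\mathcal G)\ge cf(k)$.*

*(b) If $d=2$ or $(\beta,h)\ne(\beta_c,0)$, some cluster graph of width at most $k$ has $\operatorname{err}(\mathcal G)\le C(f(k)+1/N)$.*

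Part (a) places no restriction on the number, shapes or overlaps of the clusters. They may be disconnected and may depend on $\beta$ and $h$.

## 3 Broken cycles

In this section $G$ is arbitrary and $\mathcal G$ is a junction graph for it of width at most $k$.

### 3.1 Holonomy and covers

Orient the edges of $\mathcal G$, and let $\Gamma$ be the free group they generate. Let $T_i$ be the tree of vertices and edges whose labels contain $i$. For a vertex $v$ of $T_i$, let $w_i(v)\in\Gamma$ be the word read along the path in $T_i$ from $o(i)$ to $v$. For an oriented bond put

$$g(i,j)=w_i(o(ij))\,w_j(o(ij))^{-1}.$$

Thus $g(j,i)=g(i,j)^{-1}$. The *holonomy* of a walk in $G$ is the product of $g$ along it. A cycle is *broken* if its holonomy is not $1$. A subgraph is *flat* if all its closed walks have holonomy $1$.

For example, let $G$ be the cycle $1234$. Ordinary BP uses vertices labeled $12,23,34,14$. The holonomy of the cycle involves four distinct generators, so the cycle is broken. It is unbroken for the junction tree with vertices $123$ and $134$.

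Suppose $\Gamma$ acts on the right on a set $\Omega$. We obtain two covering graphs.

- $G^\Omega$ has sites $(i,\omega)$, and bonds from $(i,\omega)$ to $(j,\omega g(i,j))$.
- $\mathcal G^\Omega$ has vertices $(v,\omega)$. For each edge $e$ from $v$ to $v'$, it has an edge $(e,\omega)$ from $(v,\omega)$ to $(v',\omega e)$.

Label $(v,\omega)$ by $\{(i,\omega w_i(v)^{-1}):i\in\underline v\}$, and label $(e,\omega)$ by the part of this set with $i\in\underline e$. That part also lies in the label of $(v',\omega e)$, since $w_i(v')=w_i(v)e$ for $i\in\underline e$.

The labels containing $(i,\omega)$ form a copy of $T_i$. The bond above $ij$ at $(i,\omega)$ lies in the label of $(o(ij),\omega w_i(o(ij)))$. Hence $\mathcal G^\Omega$ is a junction graph for $G^\Omega$ of the same width, possibly an infinite one.

**Proposition 3.1** *Every flat subgraph of $G$ has treewidth at most $k-1$.*

(Proof) Take $\Omega=\Gamma$. A cycle in $\mathcal G^\Gamma$ would spell a nonempty reduced word equal to $1$, so $\mathcal G^\Gamma$ is a forest. Its labels therefore give a tree decomposition of $G^\Gamma$ with bags of size at most $k$.

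Choose a root in each component of the flat subgraph, and let $u(i)$ be the holonomy of a walk in that subgraph from the root to $i$. Flatness gives $u(j)=u(i)g(i,j)$ on each of its bonds. So $i\mapsto(i,u(i))$ embeds it in $G^\Gamma$. Q.E.D.

Ruozzi's theorem [23, Theorem 4.1] gives $Z(G')\le Z(G)^M$ for every $M$-fold cover $G'$ of a ferromagnetic Ising model. We combine it with Vontobel's counting argument [26].

**Proposition 3.2** *For every finite $\Omega$ and every consistent $b$,*

$$-F_{\mathcal G}(b)\le|\Omega|^{-1}\ln Z(G^\Omega).$$

(Proof) We first show $-F_{\mathcal G}(b)\le\ln Z(G)$. By continuity we may assume that $b$ is rational. Let $M$ be a multiple of its denominators, and let the generators of $\Gamma$ act on $\{1,\dots,M\}$ by independent uniform permutations.

Assign a configuration of $\underline v$ to each of the $M$ copies of each vertex $v$, with empirical distribution $b_v$. There are $\exp(M\sum_vS(b_v)+O(\ln M))$ such assignments. A given assignment agrees across all copies of $e$ with probability $\exp(-MS(b_e)+O(\ln M))$, independently for different $e$.

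By the tree condition, assignments that agree across all edges define distinct configurations of the cover of $G$. Each has energy $M$ times the energy term of (1). The expected partition function of the cover is therefore at least $\exp(-MF_{\mathcal G}(b)-O(\ln M))$. It is at most $Z(G)^M$, and we let $M\to\infty$.

For general $\Omega$, copy $b$ to $\mathcal G^\Omega$. This multiplies (1) by $|\Omega|$, and we apply the first part to $G^\Omega$. Q.E.D.

### 3.2 The cost of a broken cycle

We now measure the loss in Ruozzi's inequality. The *pair process* on a graph $H$ is the following two-replica construction, of the kind used in [4]. Draw independent Ising configurations $x,y$. Declare each bond with $x_i=x_j$ and $y_i=y_j$ *linked*, independently with probability $1-e^{-4\beta}$. A linked bond is *active* if also $x_i\ne y_i$.

**Proposition 3.3** *If $H'$ is a double cover of $H$, then $Z(H')/Z(H)^2$ is the probability that every cycle of active bonds lifts to closed cycles of the same length.*

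(Proof) Let $s_{ij}=-1$ if the cover exchanges its two sheets along $ij$, and let $s_{ij}=1$ otherwise. For configurations $x,y$ on the two sheets, put $u=(x+y)/2$ and $\bar u=(x-y)/2$. Their weight on $H'$ is

$$\exp\Big(2\beta\sum_{ij}(u_iu_j+s_{ij}\bar u_i\bar u_j)+2h\sum_iu_i\Big).$$

Fix $u$. Then $\bar u$ ranges over all sign configurations on $D=\{i:u_i=0\}$ and vanishes elsewhere. On each bond inside $D$, expand

$$e^{2\beta s_{ij}\bar u_i\bar u_j}=e^{-2\beta}+(e^{2\beta}-e^{-2\beta})\,\mathbf 1[\bar u_i\bar u_j=s_{ij}],$$

and let $\eta$ be the set of bonds at which the second term is chosen. If $s$ has product $1$ on every cycle of $\eta$, summing over $\bar u$ gives a factor $2$ for each component of $(D,\eta)$. Otherwise it gives $0$.

For $s\equiv1$, the resulting weights of $(u,\eta)$ have total $Z(H)^2$, and under them $\eta$ is distributed as the set of active bonds. For general $s$ we keep exactly the terms described in the statement. Q.E.D.

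A *ring* is a connected induced subgraph $R$ of $G$, together with a nonempty family of *essential* cycles in it, such that for some $\gamma\in\Gamma$:

- every closed walk in $R$ has holonomy conjugate to a power of $\gamma$;
- every essential cycle has holonomy conjugate to $\gamma^{\pm1}$.

The ring is *broken* if $\gamma\ne1$. It has *strength* $\theta$ if the pair process on $R$ contains an active essential cycle with probability at least $\theta$ under every boundary condition. Here a boundary condition fixes values of $x$ and $y$ at the outer end of each bond leaving $R$, separately for each bond.

An induced cycle of length $\ell$ is a ring. If $G$ has maximum degree $\Delta$, each spin takes either value with conditional probability at least $\rho=(1+e^{2(\beta\Delta+|h|)})^{-1}$. Requiring $x\equiv1$ and $y\equiv-1$ on the cycle shows that it has strength

$$\rho^{2\ell}(1-e^{-4\beta})^\ell.\tag{2}$$

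**Theorem 3.4** *If $G$ contains $m$ site-disjoint broken rings of strength $\theta$, then*

$$\operatorname{err}(\mathcal G)\ge\frac{m\theta}{2n}.$$

(Proof) A free group is residually a finite $2$-group, and a finite $2$-group has a chain of normal subgroups with successive indices $2$. Hence there are normal subgroups

$$\Gamma=\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_s$$

with successive indices $2$ such that $\Gamma_s$ contains none of the $m$ elements $\gamma$ belonging to the rings. Put $G_j=G^{\Gamma/\Gamma_j}$. Then $G_0=G$, and $G_{j+1}$ is a double cover of $G_j$.

Let $m_j$ count the rings with $\gamma\in\Gamma_j\setminus\Gamma_{j+1}$, so that $\sum_jm_j=m$. All closed walks in such a ring have holonomy in $\Gamma_j$. The ring therefore lifts to $2^j$ disjoint induced copies in $G_j$. Its essential cycles have holonomy outside $\Gamma_{j+1}$, so no essential cycle of any copy lifts to a closed cycle of the same length in $G_{j+1}$.

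Run the pair process on $G_j$. Given the spins outside one copy and the linked bonds inside the other copies, this copy has an active essential cycle with probability at least $\theta$. Proposition 3.3 gives

$$Z(G_{j+1})\le Z(G_j)^2(1-\theta)^{2^jm_j}.$$

Take logarithms, divide by $2^{j+1}$ and sum over $j$. The result is $2^{-s}\ln Z(G_s)\le\ln Z-m\theta/2$. Proposition 3.2 completes the proof. Q.E.D.

## 4 Counting broken cycles

### 4.1 Lattices

**Proposition 4.1** *Let $\mathcal G$ be a junction graph for $\Lambda_N$ of width at most $k$. If a sub-box with $L^d$ sites contains $m$ broken plaquettes, then*

$$k+Lm\ge\frac{L^{d-1}}{2d}.$$

(Proof) For sites $a,i$ of the sub-box, let $\pi(a,i)$ be the path from $a$ to $i$ that corrects coordinates $1,\dots,d$ in this order. A site $z$ lies on stage $q$ of this path only if $i_t=z_t$ for $t<q$ and $a_t=z_t$ for $t>q$. For given $z$ and $q$, at most $L^{d+1}$ pairs $(a,i)$ qualify.

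Fix $a$, and consider a bond from $i$ to $j=i+e_q$. Translating it along stages $q+1,\dots,d$ of $\pi(a,i)$ sweeps out a strip of plaquettes. After cancellation of retraced steps, the closed walk $\pi(a,i)\,(i,j)\,\pi(a,j)^{-1}$ is conjugate to the boundary of this strip.

Delete the bond if its strip contains a broken plaquette. Let $u(i)$ be the holonomy of $\pi(a,i)$. Every remaining bond satisfies $u(i)g(i,j)=u(j)$, so the remaining graph is flat.

A plaquette with directions $q<q'$ belongs to such a strip only if the bond has direction $q$ and the lowest corner of the plaquette lies on stage $q'$ of $\pi(a,i)$. It thus causes at most $L^{d+1}$ deletions, summed over all $a$. For some $a$, at most $Lm$ bonds are deleted.

By Proposition 3.1, the remaining graph has a set of at most $k$ sites whose removal leaves components of size at most $L^d/2$. Add one end of each deleted bond to this set. The enlarged set meets at least half of the $L^{2d}$ paths $\pi(a',i)$, and each site meets at most $dL^{d+1}$ of them. Hence $(k+Lm)\,dL^{d+1}\ge L^{2d}/2$. Q.E.D.

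Take $L=\lceil(4dk)^{1/(d-1)}\rceil$. Every sub-box of side $L$ then contains at least $L^{d-2}/(4d)$ broken plaquettes. For $N\ge L$ there are at least $(N/2L)^d$ disjoint sub-boxes, and hence at least $cn/L^2$ broken plaquettes. A fixed fraction of them are pairwise disjoint. Theorem 3.4 and (2) give

$$\operatorname{err}(\mathcal G)\ge ck^{-2/(d-1)}.$$

This proves Theorem 2.1(a), except for the logarithm in the critical plane.

### 4.2 Graphs on which large clusters do not help

**Theorem 4.2** *There are $c_0>0$ and arbitrarily large graphs of uniformly bounded degree with the following property. For all $\beta>0$ and $h\in\mathbb R$, every junction graph of width at most $c_0n$ has $\operatorname{err}(\mathcal G)\ge c(\beta,h)>0$.*

(Proof) Let $X$ range over the three-dimensional Ramanujan complexes of [18] over a fixed, sufficiently large finite field. Let $G$ be the $1$-skeleton of $X$. We use three known facts, with constants independent of $n$.

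1. The graphs $G$ are expanders of bounded degree. In particular their treewidth is at least $c_1n$.
2. $H^1(X;\mathbb R)=0$ [11].
3. Let $g$ take oriented bonds to any group, with $g(j,i)=g(i,j)^{-1}$. If $m$ triangles of $X$ have nontrivial product, then changing $g$ on at most $C_1m$ bonds makes all triangle products trivial. This is [7, Theorem 1.1]. The weights used there are comparable to normalized counting measures because degrees are bounded.

Apply fact 3 to our $g$. The corrected function defines a homomorphism $\pi_1(X)\to\Gamma$. Its image is a free group, and a nontrivial free group maps onto $\mathbb Z$. By fact 2 the image is trivial. Deleting the changed bonds therefore leaves a flat subgraph of $G$.

Deleting one bond lowers treewidth by at most one, so Proposition 3.1 gives $c_1n\le k+C_1m$. If $k\le c_1n/2$, linearly many triangles are broken, and a fixed fraction of them are disjoint. Apply Theorem 3.4 and (2). Q.E.D.

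Ordinary BP already has bounded error per site on these graphs. Clusters of size $c_0n$ thus improve on it by at most a constant factor.

## 5 Cluster graphs of optimal order

### 5.1 Construction

Let $3\le L\le N$. Divide $\{1,\dots,N\}$ into intervals of between $L$ and $2L$ points, and call their $d$-fold products *blocks*. For a block $Q$ we use the following notation.

- $\partial_aQ$ is the set of sites of $\Lambda_N\setminus Q$ of the form $i+e_a$ with $i\in Q$. If nonempty, it is the lowest layer of the next block in direction $a$.
- $Q^+=Q\cup\bigcup_a\partial_aQ$.
- $W$ is the union of the sets $\partial_aQ$ and the lowest layers of $Q$ in all $d$ directions.
- $Y_0,\dots,Y_\ell$ are the successive layers of $Q$ perpendicular to the first axis.

Represent $Q$ by a path with vertex labels $W\cup Y_s\cup Y_{s+1}$ for $1\le s<\ell$. Label each edge of the path by the intersection of its end labels. Whenever $\partial_aQ\ne\emptyset$, join the first vertex of this path to the first vertex for the next block by an edge labeled $\partial_aQ$.

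The resulting graph $\mathcal G_L$ has width at most $(2d+2)(2L)^{d-1}$.

**Proposition 5.1** *$\mathcal G_L$ is a cluster graph. Let $\mu$ be an infinite-volume Gibbs state, and let $S(A)$ be the entropy of its marginal on $A$. Then*

$$\operatorname{err}(\mathcal G_L)\le\frac CN+\frac1n\sum_QT(Q),\qquad T(Q)=\sum_aS(\partial_aQ)-S\Big(\bigcup_a\partial_aQ\Big).\tag{3}$$

(Proof) Let $\mathbf U$ consist of $\mathbf P$ and all labels. Every member lies in a vertex label, and vertex labels are distinct. Only the tree condition remains to be checked. Within the path of one block, the labels including a given $\alpha\in\mathbf U$ form a subpath.

Suppose $\alpha$ lies in one block $Q$. It can lie in a label of another block $Q'$ only if $Q'$ precedes $Q$ in some direction $a$ and $\alpha\subseteq\partial_aQ'$. In that case it lies in all labels of both paths and of their connecting edge. We obtain the path of $Q$ with other paths attached by one edge each, which is a tree.

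Every other member of $\mathbf U$ includes a bond from some block $Q$ to a next block. Such a bond lies only in labels of the path of $Q$, so we again obtain a tree.

Now evaluate (1) at the marginals of $\mu$. By submodularity of entropy, the vertex entropies minus the edge entropies along the path of $Q$ total at least $S(Q^+)$. The chain rule, with blocks in decreasing lexicographic order, gives

$$S(\Lambda_N)\le\sum_Q\Big(S(Q^+)-S\Big(\bigcup_a\partial_aQ\Big)\Big).$$

Therefore

$$\min F_{\mathcal G_L}\le\mathbb E_\mu E-S(\Lambda_N)+\sum_QT(Q).$$

Finally, $\mathbb E_\mu E-S(\Lambda_N)+\ln Z$ is the Kullback–Leibler divergence $D(\mu_{\Lambda_N}\|p)$. It is at most $4d\beta N^{d-1}$, since $2dN^{d-1}$ bonds leave the box. Q.E.D.

### 5.2 Away from the critical point

We use the following mixing results.

- If $\beta<\beta_c$ or $h\ne0$, the magnetizations at the center of a box of radius $r$ under plus and minus boundary conditions differ by at most $Ce^{-cr}$ [1, 22].
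- If $\beta>\beta_c$ and $h=0$, the FK probabilities that a central bond is open under wired and free boundary conditions differ by at most $Ce^{-cr}$. Moreover, the infinite-volume probability that the component of the origin is finite and reaches distance $r$ is at most $Ce^{-cr}$. For $d\ge3$ see [9, Theorem 1.3, (1.10) and (1.11)]. For $d=2$ both statements follow by duality from exponential decay below $\beta_c$.

**Proposition 5.2** *Let $(\beta,h)\ne(\beta_c,0)$ and let $\mu$ be the plus state. For disjoint finite sets $A,B$, the mutual information satisfies*

$$I(x_A;x_B)\le C\sum_{i\in A}e^{-c\operatorname{dist}(i,B)}+C\sum_{j\in B}e^{-c\operatorname{dist}(j,A)}.$$

(Proof) Let $X$ be either the spin field or the FK bond field, written with values in $\{0,1\}$. For disjoint finite index sets $A',B'$ and $u\in A'$, put

$$\delta_u=\Pr(X_u=1\mid X_{B'}\equiv1)-\Pr(X_u=1\mid X_{B'}\equiv0).$$

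The law of $X_{A'}$, unconditioned or under any conditioning on $B'$, has a monotone coupling with its law given $X_{B'}\equiv1$. This coupling disagrees at $u$ with probability at most $\delta_u$. A binary variable of mean at most $\delta$ has entropy at most $2\sqrt\delta$, so the two laws differ in entropy by at most $2\sum_u\sqrt{\delta_u}$. Consequently

$$I(X_{A'};X_{B'})\le4\sum_{u\in A'}\sqrt{\delta_u}.\tag{4}$$

Applied to spins, this settles the cases $\beta<\beta_c$ and $h\ne0$.

Let $\beta>\beta_c$ and $h=0$. Generate $\mu$ from the FK measure and independent uniform signs at the sites. An infinite component receives $+1$, and a finite component receives the sign of its lexicographically first site.

For $i\in A$, let $K_i$ be the box about $i$ of radius $\lfloor\operatorname{dist}(i,B)/3\rfloor$. Define $K_j$ for $j\in B$ symmetrically. Put $x_i'=1$ if the component of $i$ reaches the boundary of $K_i$, and $x_i'=x_i$ otherwise. Then $x_i'$ depends only on the bonds and signs in $K_i$. The probability that $x_i'\ne x_i$ is exponentially small in the radius of $K_i$, and

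$$I(x_A;x_B)\le I(x_A';x_B')+2\sum_{i\in A\cup B}\sqrt{\Pr(x_i'\ne x_i)}.$$

For $i\in A$, the box $K_i$ is at distance at least $\operatorname{dist}(i,B)/3$ from every $K_j$ with $j\in B$. Since the signs are independent, $I(x_A';x_B')$ is at most the mutual information between the bonds in the two unions of boxes. Apply (4) to these bonds. The bonds of $K_i$ contribute at most $C|K_i|e^{-c\operatorname{dist}(i,B)}$, and we absorb the polynomial factor $|K_i|$ by decreasing $c$. Q.E.D.

The quantity $T(Q)$ is the sum over $a$ of the mutual information between $\partial_aQ$ and $\bigcup_{a'<a}\partial_{a'}Q$. For each $r$, at most $(2L)^{d-2}$ sites of one of these faces are at distance $r$ from another given face. Hence $T(Q)\le CL^{d-2}$.

There are at most $n/L^d$ blocks, so (3) gives $\operatorname{err}(\mathcal G_L)\le C(L^{-2}+1/N)$. Choosing the largest $L$ with $(2d+2)(2L)^{d-1}\le k$ proves Theorem 2.1(b) away from the critical point.

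## 6 The critical plane

Throughout this section $d=2$, $\beta=\beta_c$ and $h=0$. The crossing bounds of [10, Theorem 1] and the FKG inequality have the following standard consequence.

**(RSW)** Fix $\lambda>1$. For all large $r$, the annulus $\{r\le|i|\le\lambda r\}$ contains an open FK circuit around its hole with probability at least $c(\lambda)>0$, under every boundary condition. The same holds for a dual-open circuit.

### 6.1 The upper bound

**Proposition 6.1** *Let $A,B$ be disjoint nonempty sets of sites in a finite graph. Let $\kappa$ be the probability that no open path joins $A$ to $B$, under the FK measure in which $A\cup B$ is wired. Then*

$$\kappa^4\le\frac{p(x_A,x_B)}{p(x_A)p(x_B)}\le\kappa^{-4}.$$

(Proof) The FK representation and spin symmetry give $\kappa=p(+,-)/p(+,+)=p(-,+)/p(-,-)$, where the arguments denote constant configurations on $A$ and $B$. Marginals of $p$ are log-supermodular [23, Lemma 3.2]. Therefore

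$$\phi(x_A,x_B)=\frac{p(x_A,x_B)\,p(-,-)}{p(x_A,-)\,p(-,x_B)}$$

is increasing in both arguments, and $1\le\phi\le\kappa^{-2}$. It follows that $p(x_A,x_B)=u(x_A)v(x_B)\phi(x_A,x_B)$ for positive functions $u,v$.

Let $U,V$ be their sums. Then $UV\in[\kappa^2,1]$, while $p(x_A)/(u(x_A)V)$ and $p(x_B)/(v(x_B)U)$ lie in $[1,\kappa^{-2}]$. The claim follows. Q.E.D.

After a translation, the two faces of a block are $A=\{(0,-s):1\le s\le\ell\}$ and $B=\{(-s,0):1\le s\le\ell'\}$, with $\ell,\ell'\le2L$. Every lattice path from $A$ to $B$ visits the boundary of the triangle with corners $(0,0)$ and $(\pm4L,-4L)$. A site $z$ on that boundary is at distance at least $|z|/2$ from $A\cup B$.

Cover all but a bounded number of these sites by $O(\ln L)$ squares, each centered at such a site $z$, of radius $|z|/8$, and large enough for (RSW). Require a dual-open circuit between each square and its double. Also require all bonds at the uncovered sites to be closed. These decreasing events together separate $A$ from $B$, so (RSW) and FKG give $\kappa\ge L^{-C}$.

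Apply Proposition 6.1 in large boxes with free boundary, and pass to the limiting Gibbs state. We obtain $T(Q)\le C\ln L$. With (3), this proves Theorem 2.1(b) in the critical plane.

### 6.2 The lower bound

For a site $z$, let $R(z,r)$ be the annulus $\{2r\le|i-z|\le16r\}$. Call its cycles surrounding $z$ essential. If none of its plaquettes is broken, holonomy factors through the fundamental group of the annulus, so $R(z,r)$ is a ring.

**Proposition 6.2** *There are an integer $r_0$ and $\theta>0$ such that every such ring with $r\ge r_0$ has strength $\theta$.*

(Proof) Let $H$ be the full square of radius $16r$ about $z$, with free boundary. Put $A=\{4r\le|i-z|\le8r\}$, and let $B$ consist of the two boundary circuits of the ring. By (RSW), the number $\kappa$ of Proposition 6.1 is bounded below.

The Markov property shows that under any boundary condition on the ring, the law of $(x_A,y_A)$ is at least $\kappa^8$ times its law on $H$. On $H$, the symmetry $y\mapsto-y$ preserves the linked bonds and exchanges the active ones with the others. It thus suffices to show that the pair process on $H$ has a *linked* essential cycle in $A$ with probability at least $c$.

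An even subgraph *with parameter $t$* is a random subgraph $\eta$ with all degrees even and probability proportional to $t^{|\eta|}$. We use two facts from [13].

- A uniform even subgraph of the FK configuration with coupling $\beta$ has parameter $\tanh\beta$.
- Conversely, start from an even subgraph with this parameter and add each other bond independently with probability $\tanh\beta$. The result is the FK configuration.

Put $\tau_i=x_iy_i$. Given $\tau$, the linked bonds form an FK configuration with coupling $2\beta_c$ on the bonds with $\tau_i=\tau_j$. With $t=\tanh\beta_c$, we have

$$(1+tx_ix_j)(1+ty_iy_j)=(1-t^2)+\mathbf 1[\tau_i=\tau_j]\,(2tx_ix_j+2t^2).$$

Expand the product over bonds and sum over $x$. This exhibits the law of $\tau$ as a marginal of a law on triples $(\tau,\eta,\zeta)$ with weight

$$(2t)^{|\eta|}(2t^2)^{|\zeta|}(1-t^2)^{|(\eta\cup\zeta)^c|}.$$

Here $\eta$ is even, $\zeta$ is disjoint from $\eta$, and $\tau$ is constant on the components of $\eta\cup\zeta$.

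Given $\tau$, the even subgraph $\eta$ has parameter $2t/(1+t^2)=\tanh2\beta_c$. The set $\zeta$ adds each available bond independently with the smaller probability $2t^2/(1+t^2)$. Hence the set of linked bonds stochastically dominates $\eta\cup\zeta$.

Let $\eta'$ be a uniform even subgraph of $\eta\cup\zeta$. If $\eta\cup\zeta$ has $q$ components on the $n_H$ sites of $H$, there are $2^q$ choices of $\tau$ and $2^{|\eta|+|\zeta|-n_H+q}$ choices of $\eta'$. So $(\eta,\zeta,\eta')$ has weight proportional to $t^{|\eta|+2|\zeta|}(1-t^2)^{|(\eta\cup\zeta)^c|}$. Summing over $\zeta\supseteq\eta'\setminus\eta$ gives

$$t^{|\eta|+2|\eta'\setminus\eta|}=t^{|\eta'|}\,t^{|\eta\triangle\eta'|}.$$

Summing over $\eta$ shows that $\eta'$ has parameter $t$. It is therefore distributed as a uniform even subgraph of a critical FK configuration on $H$, that is, as the boundary of a uniformly random set of its bounded faces.

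By (RSW), with probability at least $c$ this FK configuration has a dual-open circuit, an open circuit and a dual-open circuit in three nested sub-annuli of $A$. The two dual circuits lie in different faces. With probability $1/2$, exactly one of these faces is selected. Then $\eta'$ contains a cycle separating the two dual circuits, and this cycle is essential and lies in $A$. Q.E.D.

**Proposition 6.3** *Let $\mathcal G$ have width at most $k$, with $k$ large. Every sub-square of $2k\times2k$ sites contains at least $c\ln k$ disjoint broken rings, each of which is a plaquette or an annulus $R(z,r)$ with $r\ge r_0$.*

(Proof) Let $M$ be the set of lower left corners of the broken plaquettes in the sub-square. Consider the scales $r=100^jr_0\le\sqrt k$ with $j\ge0$, and let $J\ge c\ln k$ be their number. If $|M|\ge J/2$, a quarter of the broken plaquettes are pairwise disjoint and we are done. Assume $|M|<J/2$.

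Call a scale $r$ *good* if no two points of $M$ have distance in $[r,40r]$. Let $\nu(r)$ be the largest size of a subset of $M$ with pairwise distances at least $r$.

If $r$ is not good, then $\nu(r)>\nu(100r)$. Indeed, a $100r$-separated set has at most one point at distance less than $r$ from the offending pair, and we can remove it and insert the pair. Thus at most $|M|$ scales fail to be good, and at least $J/2$ are good.

At a good scale, $M$ splits into groups of diameter less than $r$ at mutual distances greater than $40r$. Choose a representative $z$ of each group. The squares $K(z)$ of radius $16r$ about these representatives are disjoint and contain all broken plaquettes of the sub-square. Every site of $R(z,r)$ is at distance greater than $r$ from $M$. In particular, $R(z,r)$ is a ring whenever $K(z)$ lies in the sub-square.

We claim that one of these rings is broken. Since $|M|(32r+1)\le k$, at least $k$ rows and $k$ columns of the sub-square miss all the squares $K(z)$. Their union $H$ contains a subdivided $k\times k$ grid, so its treewidth is at least $k$.

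Each bounded face of $H$ is a rectangle tiled by unbroken plaquettes and entire squares $K(z)$. Its holonomy is a product of conjugates of the holonomies of these tiles. If none of the rings were broken, all these holonomies would be trivial. Then $H$ would be flat, contradicting Proposition 3.1.

Choose one broken ring at each good scale. The sites of the ring at scale $r$ have distance from $M$ in $(r,16r]$, so the chosen rings are disjoint. Q.E.D.

Apply Proposition 6.3 to $\lfloor N/2k\rfloor^2$ disjoint sub-squares. Theorem 3.4, together with (2) and Proposition 6.2, gives $\operatorname{err}(\mathcal G)\ge ck^{-2}\ln k$. This completes the proof of Theorem 2.1.

## 7 Kikuchi approximations with the same cluster size

**Theorem 7.1** *Let $d=2$, $\beta<\beta_c$ and $h\in\mathbb R$. For $k\ge4$ and $N\ge2k$, there is a set of Kikuchi clusters for $\Lambda_N$, each of size at most $k$, with $O(n)$ maximal clusters and*

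$$\frac1n\Big|\ln Z+\min_bF_K(b)\Big|\le Ce^{-ck}.$$

(Proof) Number the sites $1,\dots,n$ row by row. Put $m=\lfloor k/2\rfloor-1$, so that $N>3m$. For $t\in\mathbb Z$ define the sets of integers

$$\begin{aligned}
C_t&=[t-N,\,t-N+m]\cup[t-m,\,t],\\
A_t&=[t-N,\,t-N+m-1]\cup[t-m,\,t-1],\\
B_t&=[t-N,\,t-N+m].
\end{aligned}$$

We have $A_t\subseteq C_{t-1}$, $B_t\subseteq C_{t-N+m}$ and $A_t\cup B_t=C_t\setminus\{t\}$. For $s<t$, the intersection $C_s\cap C_t$ lies in $A_t$ if $t-s\le m$, and in $B_t$ otherwise.

From now on intersect all sets with $[1,n]$. At most $2n$ of the $C_t$ are nonempty. Let $\mathbf U$ be generated by the maximal ones.

*Step 1: the overcounting numbers.* Let $\psi$ be a function on subsets of clusters with $\psi(\emptyset)=0$. Write $\psi(\alpha)=\sum_{\gamma\subseteq\alpha}\psi^+(\gamma)$ by Möbius inversion. Each nonempty subset $\gamma$ of a cluster has a smallest superset in $\mathbf U$, so $\sum_{\alpha\supseteq\gamma}a_\alpha=1$. Group these sets $\gamma$ by the first $t$ with $\gamma\subseteq C_t$. This gives

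$$\sum_{\alpha\in\mathbf U}a_\alpha\psi(\alpha)=\sum_\gamma\psi^+(\gamma)=\sum_t\big(\psi(C_t)-\psi(A_t)-\psi(B_t)+\psi(A_t\cap B_t)\big).\tag{5}$$

A consistent family $b$ determines a marginal $b_\gamma$ on every subset of a cluster. Put $D_\gamma=D(b_\gamma\|p_\gamma)$ and

$$\Phi(x)=\sum_\alpha a_\alpha\ln p_\alpha(x_\alpha)-\ln p(x).$$

Since $-\ln p=\ln Z+\sum_\alpha a_\alpha E_\alpha$, the function $\Phi$ is a sum of functions of single clusters. Taking expectations term by term, we have

$$F_K(b)+\ln Z=\sum_\alpha a_\alpha D_\alpha+\mathbb E_b\Phi.\tag{6}$$

*Step 2: the function $\Phi$ is small.* By [8, Corollary 1.3], the covariance of $x_i$ and $x_j$ under any conditioning of other spins is at most their zero-field correlation. It is nonnegative by FKG, and the zero-field correlation decays exponentially [1]. Conditional spin probabilities are bounded away from zero. Hence flipping one conditioned spin $x_j$ changes any $\ln p(x_i\mid x_\gamma)$ by at most $Ce^{-c\operatorname{dist}(i,j)}$.

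Put $u=t-N+m$. By (5), the chain rule and the Markov property, $\Phi=\sum_t(r_t+r_t')$, where

$$\begin{aligned}
r_t&=\ln p(x_t\mid x_{A_t\cup B_t})-\ln p(x_t\mid x_{[t-N,t-1]}),\\
r_t'&=\ln p(x_u\mid x_{A_t})-\ln p(x_u\mid x_{A_t\cap B_t}).
\end{aligned}$$

A term is zero when its predicted site, $t$ or $u$, is outside $[1,n]$.

In each line the two conditioning sets are nested. Every site in their difference has an index that differs from that of the predicted site by a number in $(m,N-m)$. It is therefore more than $m$ columns away. Summing the influences of these sites gives $|r_t|,|r_t'|\le Ce^{-cm}$.

The effect on either term of flipping $x_j$ is thus at most $Ce^{-cm}$. It is also exponentially small in the distance from $j$ to the predicted site. Summing the smaller of the two bounds over $t$, we find that flipping one spin changes $\Phi$ by at most $Ce^{-cm}$. We also have $|\Phi|\le Cne^{-cm}$.

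*Step 3: its expectation is small.* This needs an argument because $b$ need not come from a joint distribution. Let $\mathbf 1$ be the all-plus configuration, and put

$$\psi(\gamma)=\mathbb E_{b_\gamma}\big[\Phi(x_\gamma,\mathbf 1_{\gamma^c})-\Phi(\mathbf 1)\big].$$

For this $\psi$, expression (5) equals $\mathbb E_b\Phi-\Phi(\mathbf 1)$. By linearity it suffices to check this for a summand of $\Phi$ depending on one cluster $\alpha$. For such a summand $\psi(\gamma)=\psi(\gamma\cap\alpha)$, so $\psi^+$ is supported on subsets of $\alpha$ and sums to $\psi(\alpha)$.

Step 2 gives $|\psi(\gamma)|\le C|\gamma|e^{-cm}$. The last expression in (5) now yields $|\mathbb E_b\Phi|\le Cne^{-cm}$, after decreasing $c$.

*Step 4: the divergences.* Divergence decreases under marginalization, and entropy is submodular. Hence

$$D_{C_t}-D_{A_t}-D_{B_t}+D_{A_t\cap B_t}\ \ge\ D_{A_t\cup B_t}-D_{A_t}-D_{B_t}+D_{A_t\cap B_t}\ \ge\ -\mathbb E_{b_{C_t}}r_t'.$$

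By (5) and (6), $F_K(b)+\ln Z\ge-Cne^{-cm}$ for every consistent $b$. At the true marginals all divergences vanish, so (6) is at most $Cne^{-cm}$. Q.E.D.

## 8 Related work and discussion

Sato's obstruction [24, Proposition 3.2] is a sign condition on overcounting numbers. It excludes particular sets of clusters, but does not limit the accuracy obtainable from other sets. Theorems 2.1 and 7.1 show that no modification preserving the cluster size and the tree condition for single variables recovers the accuracy of the Kikuchi approximation. We know of no earlier sharp error bound that is optimized over all cluster graphs of a given width.

For ordinary BP, Ruozzi [23] proved that the error is nonnegative, and Watanabe [28] shows that it vanishes exactly on forests. Theorem 3.4 is a quantitative statement for arbitrary junction graphs. Midha and Zhang [21] obtain exponentially accurate corrections to a BP fixed point under a loop decay hypothesis, whose limits are studied in [20]. Those corrections are added after BP has run, so our lower bounds do not apply to them.

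The graphs $\mathcal G_L$ are a form of block BP [15]. Theorem 2.1 says that this simple choice is optimal up to a constant factor. Thin clusters like those in Section 7 go back to Kikuchi and Brush [17], and Schlijper [25] proved convergence of a planar cluster variation hierarchy.

Several of our tools have close precedents.

- Towers of double covers were used by Csikvári [5] for matchings.
- Proposition 3.3 uses the two-replica idea of [4]. A related identity in terms of currents appears in [27].
- The relation between decompositions along graphs and tree decompositions of covers is developed in [6].
- The averaging in Proposition 4.1 is the cone method of Gromov [14].
- The coupling in Proposition 6.2 is the known one between double random currents, products of Ising spins and even subgraphs; see [16].
- The critical logarithm agrees with the physical prediction for conical singularities [3].

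The free energy error also controls an error in the marginals. Fix $\mathcal G$ and $h$, and let $b^\beta$ minimize (1). The function $-\min F_{\mathcal G}$ is convex in $\beta$, with subgradient $\sum_{ij}\mathbb E_{b^\beta}[x_ix_j]$, and it equals $\ln Z$ at $\beta=0$. Hence

$$\operatorname{err}(\mathcal G)=\int_0^\beta\frac1n\sum_{ij}\big(\mathbb E_{p^{s}}[x_ix_j]-\mathbb E_{b^{s}}[x_ix_j]\big)\,ds,$$

where $p^s$ is the model with coupling $s$. Our lower bounds therefore hold for the mean error of the pair marginals, integrated over the coupling.

Some limits of the results should be noted. Clusters are sets of the original variables, and each variable satisfies the tree condition. Theorems 2.1(b) and 7.1 concern minima of free energies and make no claim about the convergence of an iteration. At the critical point in dimension $d\ge3$ we have proved only the lower bound.

## 9 Conclusion

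We have determined the optimal order of accuracy of Cluster BP for the ferromagnetic Ising model, throughout the planar phase diagram and at all noncritical points in higher dimensions. The error comes from cycles that a cluster graph of small width must break. It decays only polynomially in the width on lattices, and it need not decay at all on other graphs of bounded degree. In the plane above the critical temperature, Kikuchi approximations avoid this obstruction and converge exponentially.
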